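\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{mTh}{Main Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{keyLem}{Key-Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\sH{\mathscr{H}}
\def\sV{\mathscr{V}}
\def\eps{\varepsilon}
\def\ff{\mathfrak{f}}
\def\J{\mathcal{J}}
\def\Uad{\mathscr{U}_{\mathrm{ad}}^K}
\def\bn{\bm{n}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\textbf{\Large The Sharp Rate of Regularization for\\[0.5ex] Kobayashi--Warren--Carter Type Systems,\\[0.5ex] with Applications to Temperature Control}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent
\textbf{Abstract.} We study the grain boundary model whose optimal control was analyzed by Antil, Kubota, Shirakawa and Yamazaki. It has a linear diffusion $\nu^2>0$ and a prescribed mobility $\alpha_0(t,x)$, and it is posed here on a smooth bounded domain of any dimension $N\ge2$. The singular energy density $|\nabla\theta|$ is regularized by $\sqrt{\eps^2+|\nabla\theta|^2}$. We prove that the states converge in $C([0,T];L^2)$ at the rate $\eps^{(N+1)/(2N+1)}$, uniformly for initial data bounded in $H^1$ and forcings bounded in $L^2$. The classical energy method gives only $\eps^{1/2}$. We also construct bounded forcings of the orientation equation which show that the exponent is optimal, on every such domain. The upper bound carries over to the optimal values of the control problems. For $N\le4$, with bounded initial order and bounded temperature constraints, it also gives an error estimate for the regularized optimality conditions at every optimal control of the singular problem.

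\section*{Introduction}

Fix a final time $T>0$ and a bounded domain $\Omega\subset\R^N$, $N\ge2$, whose boundary $\Gamma$ is smooth and has outer normal $n_\Gamma$. Write $Q:=(0,T)\times\Omega$, $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $V_0:=H_0^1(\Omega)$ and $\sH:=L^2(Q)$. For $\eps\in[0,1]$, put $f_\eps(y):=\sqrt{\eps^2+|y|^2}$, $y\in\R^N$. Given a forcing pair $\ff=[\ff_1,\ff_2]\in[\sH]^2$, the state-system reads
\[
(\mathrm S)_\eps\qquad
\begin{cases}
\partial_t\eta-\Delta\eta+g(\eta)+\alpha'(\eta)f_\eps(\nabla\theta)=\ff_1&\text{in }Q,\\[0.5ex]
\alpha_0(t,x)\partial_t\theta-\dv\Bigl(\alpha(\eta)\dfrac{\nabla\theta}{f_\eps(\nabla\theta)}+\nu^2\nabla\theta\Bigr)=\ff_2&\text{in }Q,\\[1.5ex]
\nabla\eta\cdot n_\Gamma=0,\quad\theta=0&\text{on }(0,T)\times\Gamma,\\
[\eta(0),\theta(0)]=[\eta_0,\theta_0]&\text{in }\Omega.
\end{cases}
\]
It goes back to Kobayashi, Warren and Carter \cite{KWC}. The unknown $\eta$ measures the crystalline order of a polycrystal, and $\theta$ is the orientation angle. The case of physical interest is $\eps=0$, in which the singular diffusion creates grains, that is, regions of constant orientation. Analysis and computation usually pass through $\eps>0$.

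The associated control problem is the following.
\begin{description}
\item[\textmd{(OP)$_\eps^K$}] Minimize
\[
\J_\eps(u,v):=\frac{M_\eta}2|\eta-\eta_{\rm ad}|_\sH^2+\frac{M_\theta}2|\theta-\theta_{\rm ad}|_\sH^2+\frac{M_u}2|u|_\sH^2+\frac{M_v}2|v|_\sH^2
\]
over $\Uad:=K\times\sH$, where $[\eta,\theta]$ solves (S)$_\eps$ with $\ff=[M_uu,M_vv]$.
\end{description}
Here $u$ is the temperature, and $K=\{u\in\sH\mid\kappa^0\le u\le\kappa^1\}$ restricts its range.

For $N\in\{2,3,4\}$, Antil, Kubota, Shirakawa and Yamazaki \cite{AKSY} established:
\begin{description}
\item[\textmd{$\sharp\,1$)}] well-posedness of (S)$_\eps$, and continuity of its solution in $\eps$ and in the data;
\item[\textmd{$\sharp\,2$)}] existence of optimal controls, and their weak convergence along subsequences;
\item[\textmd{$\sharp\,3$)}] necessary conditions for $\eps>0$, and a limiting form of these conditions for at least one optimal control when $\eps=0$.
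\end{description}
These limits are obtained by compactness and carry no rate. The limit theorems for the one-dimensional \cite{AKSY1,KNS}, pseudo-parabolic \cite{AMS} and variable-mobility \cite{MS} versions of the model are also qualitative.

For scalar equations with the same singularity, such as Bingham flow in a pipe and the total variation flow, the energy method gives an error $O(\eps^{1/2})$; see \cite{GLT,FOP,BDN}, and \cite{FK} for the Bingham system. To our knowledge, no larger exponent was known for general data. The obstruction is that the fluxes for two different values of $\eps$ may violate monotonicity by an amount of order $\eps$ throughout a grain.

We show that the correct exponent for the $L^2$-error is
\begin{equation}\label{beta}
\beta:=\frac{N+1}{2N+1}.
\end{equation}
In the dimensions $2,3,4$ of \cite{AKSY}, it equals $3/5$, $4/7$, $5/9$. The results are arranged in four Main Theorems, under the structural assumptions of \cite{AKSY}.
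\begin{description}
\item[Main Theorem 1 (H\"older dependence of states).] On bounded sets of data, the solution is $\beta$-H\"older continuous in $\eps\in[0,1]$, with values in $[C([0,T];H)]^2$.
\item[Main Theorem 2 (Optimality of the exponent).] No larger exponent is possible, even for zero initial data and one fixed forcing in $[L^\infty(Q)]^2$.
\item[Main Theorem 3 (Dependence of the control problems).] The optimal value is $\beta$-H\"older continuous in $\eps$. Optimal controls of (OP)$_\eps^K$ are optimal for (OP)$_0^K$ up to $O(\eps^\beta)$.
\item[Main Theorem 4 (Error in the optimality conditions).] If $N\le4$ and $\eta_0,\kappa^0,\kappa^1$ are bounded, then every optimal control of (OP)$_0^K$ satisfies the projection formulas with suitable regularized adjoint states up to $O(\eps^{\beta/2})$.
\end{description}

The upper bound rests on two observations. First, the curvature of the graph of $\theta/\eps$ is bounded in $L^2(Q)$, uniformly in $\eps$. As a consequence, monotonicity can fail substantially only at values which the difference of two solutions nearly attains on a large set. Second, there is a test function which flattens these values and is the gradient of a convex functional, so that it is compatible with the time derivative. The lower bound comes from a steep graph carrying a long and thin ramp.

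Sections 1 and 2 contain notations and auxiliary results. The Main Theorems are stated in Section 3 and proved in Sections 4--7.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Basic notations.}}}
We write $|\cdot|_X$ for the norm of a space $X$, and $|E|$ for the Lebesgue measure of a set $E$. Matrices carry the Frobenius norm. The symbols $|\cdot|_H$ and $(\cdot,\cdot)_H$ are also used for vector and matrix fields. We put $[s]^+:=\max\{s,0\}$, $\partial_\xi:=\xi\cdot\nabla$, $\sV:=L^2(0,T;V)$, and
\[
\Omega_R:=\{x\in\Omega\mid\operatorname{dist}(x,\Gamma)>R\}.
\]
The trace theorem on surfaces parallel to $\Gamma$ and the Gagliardo--Nirenberg inequality give, respectively,
\begin{gather}
\int_{\Omega\setminus\Omega_R}|w|\,dx\le CR|w|_V\qquad(0<R\le1),\label{strip}\\
|w|_{L^{2+4/N}(Q)}\le C\bigl(|w|_{L^\infty(0,T;H)}+|w|_\sV\bigr).\label{GN}
\end{gather}

\noindent\underline{\textbf{\textit{Notations for graphs.}}}
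For $\eps>0$ and $\theta\in H^2(\Omega)$, define
\begin{equation}\label{graph}
\begin{gathered}
f:=f_\eps(\nabla\theta),\qquad\bn=[\sigma,q]:=\frac{[\nabla\theta,\eps]}{f}\in\R^{N+1},\\
P:=I-\sigma\otimes\sigma,\qquad A:=\frac1fP^{1/2}(\nabla^2\theta)P^{1/2}.
\end{gathered}
\end{equation}
Up to a reflection, $\bn$ is the unit normal of the graph of $\theta/\eps$, and $A$ represents its second fundamental form. The Jacobian matrix $\nabla\sigma=f^{-1}P\nabla^2\theta$ is similar to $A$. Hence
\begin{equation}\label{traces}
\dv\sigma=\tr A,\qquad\tr\bigl((\nabla\sigma)^2\bigr)=|A|^2.
\end{equation}
Moreover $|\partial_\xi\bn|=f^{-1}|P^{1/2}(\nabla^2\theta)\xi|=|AP^{-1/2}\xi|$ and $P^{-1}=I+\eps^{-2}\nabla\theta\otimes\nabla\theta$. Therefore
\begin{equation}\label{dn}
|\partial_\xi\bn|\le|A|\bigl(|\xi|^2+\eps^{-2}|\partial_\xi\theta|^2\bigr)^{1/2}\qquad(\xi\in\R^N).
\end{equation}

Let a tilde mark the quantities \eqref{graph} for a second pair $[\tilde\eps,\tilde\theta]$ with $0<\tilde\eps<\eps$. Put $e:=\eps-\tilde\eps$ and $\gamma:=\theta-\tilde\theta$. Since $(\bn-\tilde\bn)\cdot(f\bn-\tilde f\tilde\bn)=\frac12(f+\tilde f)|\bn-\tilde\bn|^2$, we have
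\begin{equation}\label{defect}
(\sigma-\tilde\sigma)\cdot\nabla\gamma\ \ge\ \frac f2|\bn-\tilde\bn|^2-e|\bn-\tilde\bn|\ \ge\ -\frac{e^2}{2\eps}\,q.
\end{equation}

\section{Auxiliary results}

\subsection{An abstract evolution equation}

\begin{prop}[{\cite[Lemma 8.1]{AKSY1}; see also \cite[Proposition 1]{AKSY}}]\label{abstract}
Let $X$ be a Hilbert space, and let $\mathcal B(t)$, $t\in[0,T]$, be a Lipschitz family of bounded, selfadjoint, uniformly positive operators on $X$. Let $\mathcal G:X\to X$ be Lipschitz with a $C^1$-potential $\widehat{\mathcal G}$. Let $\Psi:X\to[0,\infty]$ be proper, convex and lower semicontinuous, with compact sublevel sets. For $w_0\in D(\Psi)$ and $\ff\in L^2(0,T;X)$, the problem
\[
\mathcal Bw'+\partial\Psi(w)+\mathcal G(w)\ni\ff,\qquad w(0)=w_0,
\]
has a unique solution $w\in W^{1,2}(0,T;X)$. The function $\Psi(w)+\widehat{\mathcal G}(w)$ is absolutely continuous on $[0,T]$, with derivative $(\ff-\mathcal Bw',w')_X$.
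\end{prop}

\subsection{A uniform bound for the curvature}

The $H^2$-bound in the next lemma is of a known type; compare \cite{Brezis}, and \cite[Lemma 2.1]{MS} for Neumann conditions. What we need is the bound for $A$.

\begin{lem}\label{curv}
Let $\eps,\nu,\delta_*>0$, $F\in H$, and $\hat\alpha\in V$ with $\hat\alpha\ge\delta_*$. Let $\theta\in V_0$ be the weak solution of
\[
-\dv\bigl(\hat\alpha\nabla f_\eps(\nabla\theta)+\nu^2\nabla\theta\bigr)=F.
\]
Then $\theta\in H^2(\Omega)$ and
\[
|\theta|_{H^2(\Omega)}+|A|_H\le C(1+|F|_H+|\hat\alpha|_V),
\]
where $C$ depends only on $\Omega$, $\nu$ and $\delta_*$.
\end{lem}

\begin{proof}
Suppose first that $\hat\alpha,F\in C^\infty(\overline\Omega)$. The equation is uniformly elliptic with smooth coefficients, so $\theta\in C^\infty(\overline\Omega)$ by the classical theory \cite{GT}.

If $X,Y$ are smooth vector fields which are normal to $\Gamma$, then
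\begin{equation}\label{reilly}
\int_\Omega\bigl(\dv X\dv Y-\tr(\nabla X\nabla Y)\bigr)dx=\int_\Gamma(\dv_\Gamma n_\Gamma)(X\cdot n_\Gamma)(Y\cdot n_\Gamma)\,d\Gamma
\end{equation}
(cf.\ \cite[Section 3.1]{Grisvard}). Indeed, the integrand on the left is the divergence of $X\dv Y-(X\cdot\nabla)Y$, whose normal component on $\Gamma$ is $(X\cdot n_\Gamma)\dv_\Gamma Y$.

The Dirichlet condition makes $\nabla\theta$ and $\sigma$ normal to $\Gamma$. Take $X=\hat\alpha\sigma$ and $Y=\nabla\theta$. Since $\tr(\nabla\sigma\nabla^2\theta)\ge0$ and $|\sigma|\le1$, the trace theorem gives
\[
(\dv(\hat\alpha\sigma),\Delta\theta)_H\ge-C|\hat\alpha|_V|\theta|_{H^2(\Omega)}.
\]
We multiply the equation by $-\Delta\theta$ and use $|\theta|_{H^2(\Omega)}\le C|\Delta\theta|_H$. This yields the $H^2$-bound. The identity
\[
\hat\alpha\dv\sigma=-F-\nu^2\Delta\theta-\nabla\hat\alpha\cdot\sigma
\]
then bounds $\dv\sigma$ in $H$. By \eqref{traces} and \eqref{reilly} with $X=Y=\sigma$, we conclude that $|A|_H^2\le|\dv\sigma|_H^2+C$.

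In general, choose smooth $\hat\alpha_k\ge\delta_*$ and $F_k$ with $\hat\alpha_k\to\hat\alpha$ in $V$ and $F_k\to F$ in $H$. By monotonicity, the solutions satisfy $\nu^2|\nabla(\theta_k-\theta)|_H\le C|F_k-F|_H+|\hat\alpha_k-\hat\alpha|_H$. So $\theta_k\to\theta$ in $V_0$ and weakly in $H^2(\Omega)$. For fixed $\eps$, the coefficients of $\nabla^2\theta_k$ in \eqref{graph} are bounded and converge in measure. Thus $A_k\to A$ weakly in $L^2$, and the estimate passes to the limit.
\end{proof}

\subsection{The set where monotonicity fails}

By \eqref{defect}, the failure of monotonicity is controlled by $q$. We now bound $q$ by the volume of a neighborhood of a level set of $\gamma$.

\begin{lem}\label{thick}
Let $\frac{15}{16}\eps\le\tilde\eps<\eps$, $\theta,\tilde\theta\in H^2(\Omega)$, and $R>0$. Put
\[
\mathfrak m(x):=\bigl|\{x'\in\Omega\mid|\gamma(x')-\gamma(x)|\le6\eps R\}\bigr|.
\]
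There is a function $W\ge0$ with $|W|_H\le C_NR(|A|_H+|\tilde A|_H)$ such that
\[
q\le C_NR^{-N}\mathfrak m+W\quad\text{a.e. in }\ \mathcal N:=\{x\in\Omega_R\mid(\sigma-\tilde\sigma)\cdot\nabla\gamma<0\}.
\]
The constant $C_N$ depends only on $N$.
\end{lem}

\begin{proof}
\emph{Step 1: localization of the normals.}
By Vitali's covering lemma, there are countably many points $\bn_j=[\sigma_j,q_j]$ of the open upper unit hemisphere in $\R^{N+1}$ such that the balls $B(\bn_j,q_j/40)$ are disjoint and the balls $B(\bn_j,q_j/8)$ cover the hemisphere. The balls $B(\bn_j,q_j/2)$ containing a given point have comparable radii. Hence their number is bounded in terms of $N$.

Split $\mathcal N$ into disjoint measurable sets $\mathcal N_j$ on which $|\bn-\bn_j|<q_j/8$. On $\mathcal N$, the first inequality in \eqref{defect} gives $|\bn-\tilde\bn|<2e/f\le q/8$. Consequently,
\[
q\le\tfrac98q_j\quad\text{and}\quad d_j:=\max\{|\bn-\bn_j|,|\tilde\bn-\bn_j|\}<q_j/3\qquad\text{on }\mathcal N_j.
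\]
Define
\[
U_j:=\{x\in\Omega\mid d_j(x)<q_j/2\},\qquad\psi_j:=\min\{1,[3-6d_j/q_j]^+\}\in V.
\]
Then $\psi_j=1$ on $\mathcal N_j$ and $\{\psi_j>0\}=U_j$. The sets $U_j$ have bounded overlap.

\emph{Step 2: adapted ellipsoids.}
Let
\[
E_j:=\{\xi\in\R^N\mid|\xi|^2+q_j^{-2}(\sigma_j\cdot\xi)^2<R^2\}.
\]
Since $|\sigma_j|^2+q_j^2=1$, we have $|E_j|=c_NR^Nq_j$, where $c_N$ is the volume of the unit ball. For $\xi\in E_j$, a.e.\ in $U_j$,
\[
\frac{|\partial_\xi\theta|}{\eps}=\frac{|\sigma\cdot\xi|}{q}\le\frac2{q_j}\Bigl(|\sigma_j\cdot\xi|+\frac{q_j}2|\xi|\Bigr)\le3R,
\]
and likewise $|\partial_\xi\tilde\theta|\le3\tilde\eps R$. Together with \eqref{dn}, this gives
\begin{equation}\label{rays}
|\partial_\xi\gamma|\le6\eps R\ \text{ a.e. in }U_j,\qquad
|\partial_\xi\psi_j|\le\frac{24R}{q_j}(|A|+|\tilde A|)1_{U_j}\ \text{ a.e. in }\Omega.
\end{equation}

\emph{Step 3: averaging over segments.}
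For $x\in\Omega_R$ and $\xi\in E_j$, the segment from $x$ to $x+\xi$ lies in $\Omega$. Set
\[
I_j(x):=\frac1{|E_j|}\int_{E_j}\int_0^1|\partial_\xi\psi_j(x+s\xi)|\,ds\,d\xi,\qquad W:=3\sum_jq_jI_j1_{\mathcal N_j}.
\]
By Minkowski's inequality and \eqref{rays},
\[
|q_jI_j|_{L^2(\Omega_R)}\le24R\,\bigl||A|+|\tilde A|\bigr|_{L^2(U_j)}.
\]
Squaring and summing over $j$ proves the bound for $W$.

Let $x\in\mathcal N_j$. If $I_j(x)\ge\frac12$, then $q(x)\le W(x)$. Otherwise, the inner integral in $I_j(x)$ is less than $1$ for all $\xi$ in a subset of $E_j$ of measure at least $|E_j|/2$. By Fubini's theorem, the fundamental theorem of calculus holds for $\psi_j$ and $\gamma$ along the segment, for a.e.\ $[x,\xi]$. As $\psi_j(x)=1$, the function $\psi_j$ stays positive along the segments just selected. So they lie in $U_j$ up to null sets, and \eqref{rays} yields $|\gamma(x+\xi)-\gamma(x)|\le6\eps R$. Hence $\mathfrak m(x)\ge\frac12c_NR^Nq_j\ge\frac49c_NR^Nq(x)$ for a.e.\ such $x$.
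\end{proof}

\section{Main Theorems}

Apart from the range of $N$, our assumptions are those of \cite{AKSY}.
\begin{description}
\item[\textmd{(A1)}] $N\ge2$, $\Omega$ is bounded and smooth, and $\nu>0$.
\item[\textmd{(A2)}] $g\in C^1(\R)$ is Lipschitz and has a primitive $G\ge0$. Also, $\liminf_{s\to-\infty}g(s)=-\infty$ and $\limsup_{s\to\infty}g(s)=\infty$.
\item[\textmd{(A3)}] $\alpha\in C^2(\R)$ is convex with $\alpha'(0)=0$. The functions $\alpha$ and $\alpha\alpha'$ are Lipschitz, and $\alpha_0\in W^{1,\infty}(Q)$. Both $\alpha$ and $\alpha_0$ are bounded below by a constant $\delta_*>0$.
\item[\textmd{(A4)}] $M_\eta,M_\theta,M_u,M_v\ge0$ and $\eta_{\rm ad},\theta_{\rm ad}\in\sH$. The obstacles $\kappa^0,\kappa^1:Q\to[-\infty,\infty]$ are measurable, and $K\ne\emptyset$.
\end{description}
By (A3), $\alpha''=((\alpha\alpha')'-(\alpha')^2)/\alpha$ is bounded.

\begin{defn}\label{sol}
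Let $w_0=[\eta_0,\theta_0]\in V\times V_0$ and $\ff\in[\sH]^2$. A \emph{solution} to (S)$_\eps$ is a pair
\[
w=[\eta,\theta]\in W^{1,2}(0,T;[H]^2)\cap L^\infty(0,T;V\times V_0),\qquad w(0)=w_0,
\]
with the following property. For a.e.\ $t$, there is a measurable field $\sigma$ with $\sigma\in\partial f_\eps(\nabla\theta(t))$ a.e.\ in $\Omega$, such that
\begin{align}
(\partial_t\eta+g(\eta)+\alpha'(\eta)f_\eps(\nabla\theta),\varphi)_H+(\nabla\eta,\nabla\varphi)_H&=(\ff_1,\varphi)_H&&(\varphi\in V),\label{eq1}\\
(\alpha_0\partial_t\theta,\psi)_H+(\alpha(\eta)\sigma+\nu^2\nabla\theta,\nabla\psi)_H&=(\ff_2,\psi)_H&&(\psi\in V_0).\label{eq2}
\end{align}
We say that the data $[w_0,\ff]$ are \emph{bounded by} $\Lambda$ if $|w_0|_{V\times V_0}+|\ff|_{[\sH]^2}\le\Lambda$.
\end{defn}

Equation \eqref{eq2} implies the variational inequality used in \cite{AKSY}. So for $N\le4$ these are the solutions studied there. Throughout, $\beta$ is the exponent \eqref{beta}.

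\begin{mTh}\label{T1}
Assume (A1)--(A3).
\begin{description}
\item[\textmd{(I-A)}] For each $\eps\in[0,1]$, $w_0\in V\times V_0$ and $\ff\in[\sH]^2$, there is exactly one solution to (S)$_\eps$.
\item[\textmd{(I-B)}] For every $\Lambda>0$, there is a constant $C$ with the following property. Let $\eps,\tilde\eps\in[0,1]$, and let $w=[\eta,\theta]$ and $\tilde w=[\tilde\eta,\tilde\theta]$ solve (S)$_\eps$ and (S)$_{\tilde\eps}$, with data $[w_0,\ff]$ and $[\tilde w_0,\tilde\ff]$ bounded by $\Lambda$. Then
\[
|w-\tilde w|_{[C([0,T];H)]^2}+|\eta-\tilde\eta|_\sV\le C\bigl(|\eps-\tilde\eps|^\beta+|w_0-\tilde w_0|_{[H]^2}+|\ff-\tilde\ff|_{[\sH]^2}\bigr).
\]
\end{description}
\end{mTh}

\begin{mTh}\label{T2}
Assume (A1)--(A3), and take $w_0=[0,0]$ and $\ff_1\equiv g(0)$. For a given $\ff_2$, let $\theta^\eps$ be the second component of the solution to (S)$_\eps$. There are constants $c,C,\eps_0>0$ for which the following hold.
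\begin{description}
\item[\textmd{(II-A)}] For each $\eps\in(0,\eps_0]$, there is a time-independent $\ff_2$ with $|\ff_2|_{L^\infty(Q)}\le C$ and
\[
|\theta^\eps-\theta^0|_\sH\ge c\,\eps^\beta.
\]
\item[\textmd{(II-B)}] Let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(\eps)\to0$ as $\eps\downarrow0$. There is a single $\ff_2$ with $|\ff_2|_{L^\infty(Q)}\le C$ and
\[
\limsup_{\eps\downarrow0}\frac{|\theta^\eps-\theta^0|_\sH}{\omega(\eps)\,\eps^\beta}=\infty.
\]
\end{description}
\end{mTh}

For controls, we use the seminorm $|[u,v]|_M:=(M_u|u|_\sH^2+M_v|v|_\sH^2)^{1/2}$.

\begin{mTh}\label{T3}
Assume (A1)--(A4), fix $w_0\in V\times V_0$, and put $\underline J_\eps:=\inf\J_\eps(\Uad)$. There is a constant $C$ such that the following hold for all $\eps,\tilde\eps\in[0,1]$.
\begin{description}
\item[\textmd{(III-A)}] $|\underline J_\eps-\underline J_{\tilde\eps}|\le C|\eps-\tilde\eps|^\beta$.
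\item[\textmd{(III-B)}] Every optimal control $[u_\eps^*,v_\eps^*]$ of (OP)$_\eps^K$ satisfies $\J_0(u_\eps^*,v_\eps^*)\le\underline J_0+C\eps^\beta$. If in addition
\[
\J_0(u,v)\ge\underline J_0+c_0|[u-u^\circ,v-v^\circ]|_M^2\quad\text{on }\Uad
\]
for some $c_0>0$ and $[u^\circ,v^\circ]\in\Uad$, then $|[u_\eps^*-u^\circ,v_\eps^*-v^\circ]|_M\le(C/c_0)^{1/2}\eps^{\beta/2}$.
\end{description}
\end{mTh}

The last theorem involves the adjoint system of \cite{AKSY}. For $\eps>0$ and a state $[\eta,\theta]$, it reads
\begin{equation}\label{adj}
\begin{cases}
-\partial_tp-\Delta p+\bigl(g'(\eta)+\alpha''(\eta)f_\eps(\nabla\theta)\bigr)p+\alpha'(\eta)\nabla f_\eps(\nabla\theta)\cdot\nabla z\\
\qquad=M_\eta(\eta-\eta_{\rm ad}),\\[0.5ex]
-\partial_t(\alpha_0z)-\dv\bigl(\alpha(\eta)\nabla^2f_\eps(\nabla\theta)\nabla z+\nu^2\nabla z+\alpha'(\eta)p\nabla f_\eps(\nabla\theta)\bigr)\\
\qquad=M_\theta(\theta-\theta_{\rm ad}),
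\end{cases}
\end{equation}
with $\nabla p\cdot n_\Gamma=z=0$ on $(0,T)\times\Gamma$ and $p(T)=z(T)=0$.

\begin{mTh}\label{T4}
Assume (A1)--(A4). Let $N\le4$, $w_0\in(V\cap L^\infty(\Omega))\times V_0$ and $\kappa^0,\kappa^1\in L^\infty(Q)$. There is a constant $C$ with the following property. For every optimal control $[u^\circ,v^\circ]$ of (OP)$_0^K$ and every $\eps\in(0,1]$, there is $[u_\eps,v_\eps]\in\Uad$ such that
\[
|[u_\eps-u^\circ,v_\eps-v^\circ]|_M+\bigl|[u^\circ-\mathrm{proj}_K(-p_\eps),\ v^\circ+z_\eps]\bigr|_M\le C\eps^{\beta/2}.
\]
Here $[p_\eps,z_\eps]$ solves \eqref{adj} at the state of (S)$_\eps$ generated by $[u_\eps,v_\eps]$, and $\mathrm{proj}_K$ is the projection onto $K$ in $\sH$.
\end{mTh}

\begin{rem}
If $\alpha$ and $\alpha_0$ are constant, \eqref{eq2} describes unsteady Bingham flow in a pipe. Main Theorems \ref{T1} and \ref{T2} thus determine the worst-case $L^2$-error of this regularization for that problem as well.
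\end{rem}

\begin{rem}
Optimality is asserted only for the states, and the examples use the forcing $\ff_2$. We do not claim that the exponents in Main Theorems \ref{T3} and \ref{T4} are optimal, nor that $\beta$ is optimal when $\ff_2=0$. For $\nabla\theta$ in $L^2(Q)$, we obtain only the classical exponent $1/2$.
\end{rem}

\section{Proof of Main Theorem \ref{T1}}

In this section, $C$ may depend on $\Lambda$, $T$ and the objects in (A1)--(A3), but not on $\eps$ or $\tilde\eps$.

\paragraph{Proof of Main Theorem \ref{T1} (I-A).}
We use the reformulation of \cite[Section 4]{AKSY}. In Proposition \ref{abstract}, take $X=[H]^2$, $\mathcal B=\operatorname{diag}(1,\alpha_0)$, and
\begin{gather*}
\Psi(\eta,\theta):=\frac12|\eta|_V^2+\frac12\int_\Omega\Bigl(\nu f_\eps(\nabla\theta)+\frac{\alpha(\eta)}\nu\Bigr)^2dx,\\
\mathcal G(\eta,\theta):=[g(\eta)-\eta-\nu^{-2}\alpha(\eta)\alpha'(\eta),\,0],
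\end{gather*}
with $\Psi=\infty$ outside $V\times V_0$. The integrand $\frac12(\nu f_\eps(y)+\alpha(s)/\nu)^2$ is convex in $[s,y]$ and has quadratic growth. Its subgradients are
\[
\bigl[\alpha'(s)f_\eps(y)+\nu^{-2}\alpha(s)\alpha'(s),\ \alpha(s)\sigma+\nu^2y\bigr],\qquad\sigma\in\partial f_\eps(y).
\]
Its integral is continuous on $H\times[H]^N$, so the sum and chain rules for subdifferentials apply, in any dimension. They show that the solution given by Proposition \ref{abstract} satisfies \eqref{eq1}--\eqref{eq2}. Moreover,
\[
\Psi+\widehat{\mathcal G}=\int_\Omega\Bigl(\frac12|\nabla\eta|^2+G(\eta)+\alpha(\eta)f_\eps(\nabla\theta)+\frac{\nu^2}2f_\eps(\nabla\theta)^2\Bigr)dx.
\]
For data bounded by $\Lambda$, the energy identity therefore gives
\begin{equation}\label{energy}
|\partial_tw|_{[\sH]^2}+|w|_{L^\infty(0,T;V\times V_0)}\le C.
\end{equation}

Next we record the classical estimate. Let $w,\tilde w$ be as in (I-B), with $e:=\eps-\tilde\eps\ge0$. Put $[\chi,\gamma]:=w-\tilde w$ and
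\[
r:=f_\eps(\nabla\theta)-f_{\tilde\eps}(\nabla\tilde\theta)-\tilde\sigma\cdot\nabla\gamma.
\]
Convexity and $0\le f_\eps-f_{\tilde\eps}\le e$ imply
\begin{equation}\label{r}
0\le r\le(\sigma-\tilde\sigma)\cdot\nabla\gamma+e\le2|\nabla\gamma|+e.
\end{equation}
Test the differences of \eqref{eq1} and \eqref{eq2} with $\chi$ and $\gamma$. Since $\alpha'$ is bounded and nondecreasing, we get
\begin{multline*}
\frac12\frac d{dt}\bigl(|\chi|_H^2+|\sqrt{\alpha_0}\gamma|_H^2\bigr)+|\nabla\chi|_H^2+\nu^2|\nabla\gamma|_H^2+\int_\Omega\alpha(\eta)(r-e)\,dx\\
\le C\bigl(|\chi|_H^2+|\gamma|_H^2\bigr)+C\int_\Omega|\chi|(|\nabla\gamma|+e)\,dx+|\ff-\tilde\ff|_{[H]^2}^2.
\end{multline*}
Young's inequality and Gronwall's lemma yield
\begin{equation}\label{classical}
|w-\tilde w|_{[C([0,T];H)]^2}^2+|w-\tilde w|_{[\sV]^2}^2\le C\bigl(e+|w_0-\tilde w_0|_{[H]^2}^2+|\ff-\tilde\ff|_{[\sH]^2}^2\bigr).
\end{equation}
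When $\tilde\eps>0$, the same bound holds for $|r|_{L^1(Q)}$. Taking $e=0$ and equal data proves uniqueness. \qed
\bigskip

To improve \eqref{classical}, we replace the test function $\gamma$ by $\Phi_t(\gamma)$, where $\Phi_t$ is almost constant near the values at which the distribution of $\gamma(t)$ concentrates. The construction is motivated by comparison of rearrangements \cite{Talenti}. It uses a smoothed pairwise penalty of the kind found in convex clustering \cite{HJBV}.

\begin{keyLem}\label{flat}
Let $a,\delta>0$, and let $\gamma\in W^{1,2}(0,T;H)$ with $\gamma(0)=0$. There are an absolutely continuous function $E:[0,T]\to[0,\infty)$ with $E(0)=0$, and odd functions $\Phi_t\in C^1(\R)$ with $0<\Phi_t'\le1$, such that for all $s\in\R$ and $t\in[0,T]$,
\begin{gather}
|\Phi_t(s)-s|\le Ca,\label{Fa}\\
\Phi_t'(s)\,\bigl|\{x\in\Omega\mid|\gamma(t,x)-s|\le\delta\}\bigr|\le C\delta/a,\label{Fb}\\
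|\gamma(t)|_H^2\le C(E(t)+a^2),\label{Fc}
\end{gather}
and, for a.e.\ $t$,
\begin{equation}\label{Fd}
E'\le(\alpha_0\partial_t\gamma,\Phi_t(\gamma))_H+C(|\gamma|_H^2+a^2).
\end{equation}
Here $C$ depends only on $|\Omega|$, $\delta_*$ and $|\alpha_0|_{W^{1,\infty}(Q)}$.
\end{keyLem}

\begin{proof}
Let $k(s):=\sqrt{\delta^2+s^2}-\delta$. This function is even and convex, with $0\le k(s)\le|s|$ and $|k'|\le1$. Also $k''\ge1/(3\delta)$ on $[-\delta,\delta]$. Write $d\mu_t:=\alpha_0(t,x)\,dx$, and define, for $\zeta\in H$,
\begin{multline*}
\mathcal L(t,\zeta):=\int_\Omega\Bigl(\gamma(t)\zeta-\frac{\zeta^2}2\Bigr)d\mu_t\\
-\frac a2\int_\Omega\int_\Omega\bigl(k(\zeta(x)-\zeta(x'))+k(\zeta(x)+\zeta(x'))\bigr)\,d\mu_t(x)\,d\mu_t(x').
\end{multline*}
This functional is continuous and strongly concave in $\zeta$. Let $\zeta_t$ be its maximizer and $E(t)$ its maximum. Clearly $E\ge0$ and $E(0)=0$. The inequality
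\[
E(t)\ge\mathcal L(t,\gamma(t))\ge\frac{\delta_*}2|\gamma(t)|_H^2-Ca|\gamma(t)|_H
\]
gives \eqref{Fc}.

The Euler--Lagrange equation is $\gamma(t)=\Xi_t(\zeta_t)$ a.e.\ in $\Omega$, where
\[
\Xi_t(s):=s+a\int_\Omega\bigl(k'(s-\zeta_t)+k'(s+\zeta_t)\bigr)\,d\mu_t.
\]
The function $\Xi_t$ is odd and of class $C^1$, with $\Xi_t'\ge1$ and $|\Xi_t(s)-s|\le Ca$. Set $\Phi_t:=\Xi_t^{-1}$. Then \eqref{Fa} holds, $\zeta_t=\Phi_t(\gamma(t))$, and $|\zeta_t|\le|\gamma(t)|$ a.e.

If $|\gamma(t,x)-s|\le\delta$, then $|\zeta_t(x)-\Phi_t(s)|\le\delta$. Hence
\[
\frac1{\Phi_t'(s)}\ge a\int_\Omega k''(\Phi_t(s)-\zeta_t)\,d\mu_t\ge\frac{a\delta_*}{3\delta}\,\bigl|\{|\gamma(t)-s|\le\delta\}\bigr|,
\]
which is \eqref{Fb}.

All maximizers lie in one ball of $H$. For $\zeta$ in this ball and $t_1<t_2$, the difference $|\mathcal L(t_2,\zeta)-\mathcal L(t_1,\zeta)|$ is at most a fixed multiple of $\int_{t_1}^{t_2}(1+|\partial_t\gamma|_H)\,dt$. So $E$ is absolutely continuous.

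Almost every $t$ is a point of differentiability of $E$, of $\gamma:[0,T]\to H$, and of $\alpha_0(\cdot,x)$ for a.e.\ $x$. At such a point, $\mathcal L(\cdot,\zeta)$ is differentiable for every $\zeta\in H$. The nonnegative function $\tau\mapsto E(\tau)-\mathcal L(\tau,\zeta_t)$ vanishes at $\tau=t$. Therefore
\[
E'(t)=(\partial_t\mathcal L)(t,\zeta_t)\le(\alpha_0\partial_t\gamma,\zeta_t)_H+C\bigl(|\gamma|_H^2+a|\gamma|_H\bigr),
\]
and \eqref{Fd} follows.
\end{proof}

\paragraph{Proof of Main Theorem \ref{T1} (I-B).}
By \eqref{classical} with $e=0$, it suffices to treat equal data. In Steps 1--3, we suppose that $\frac{15}{16}\eps\le\tilde\eps<\eps$, and we choose
\begin{equation}\label{scales}
R:=e^{1/(2N+1)},\qquad a:=R^{N+1}=e^\beta,\qquad\delta:=6\eps R.
\end{equation}
Note that $eR=a^2$. Let $E$ and $\Phi_t$ be given by Key-Lemma \ref{flat} for $\gamma=\theta-\tilde\theta$.

Apply Lemma \ref{curv} to \eqref{eq2} at a fixed time. By \eqref{energy}, for a.e.\ $t$ we have $\theta(t),\tilde\theta(t)\in H^2(\Omega)$ and
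\begin{equation}\label{Z}
|A(t)|_H+|\tilde A(t)|_H\le CZ(t),\qquad Z:=1+|\ff_2|_H+|\partial_t\theta|_H+|\partial_t\tilde\theta|_H,
\end{equation}
where $|Z|_{L^2(0,T)}\le C$. We fix such a time and write $\Phi=\Phi_t$.

\medskip
\emph{Step 1: the orientation equation.}
Since $\Phi(0)=0$, we may test the difference of \eqref{eq2} with $\Phi(\gamma)\in V_0$. This gives
\begin{equation}\label{test}
(\alpha_0\partial_t\gamma,\Phi(\gamma))_H+\nu^2\int_\Omega\Phi'(\gamma)|\nabla\gamma|^2dx\le\mathcal D+C\int_\Omega\Phi'(\gamma)|\chi||\nabla\gamma|\,dx,
\end{equation}
where
\[
\mathcal D:=-\int_\Omega\alpha(\eta)\Phi'(\gamma)(\sigma-\tilde\sigma)\cdot\nabla\gamma\,dx.
\]
By Lemma \ref{thick} and \eqref{Fb}, a.e.\ in $\mathcal N$,
\[
\Phi'(\gamma)\,q\le CR^{-N}\frac\delta a+W\le C\eps R^{-2N}+W,\qquad\text{with }|W|_H\le CRZ.
\]
On $\Omega\setminus\Omega_R$ we use $\Phi'(\gamma)q\le1$ and \eqref{strip}. The set $\Omega_R\setminus\mathcal N$ makes a nonpositive contribution to $\mathcal D$. Since $|\alpha(\eta)|_V\le C$, it follows from \eqref{defect} and \eqref{scales} that
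\[
\mathcal D\le C\frac{e^2}\eps\bigl(\eps R^{-2N}+RZ\bigr)\le CeRZ=Ca^2Z.
\]
Combining this with \eqref{Fd} and \eqref{test}, we obtain
\begin{equation}\label{step1}
E'+\frac{\nu^2}2\int_\Omega\Phi'(\gamma)|\nabla\gamma|^2dx\le C\bigl(|\chi|_H^2+|\gamma|_H^2+a^2Z\bigr).
\end{equation}

\emph{Step 2: the order equation.}
Test the difference of \eqref{eq1} with $\chi$. The monotonicity of $\alpha'$ and the definition of $r$ give
\[
\frac12\frac d{dt}|\chi|_H^2+|\nabla\chi|_H^2\le C|\chi|_H^2+C\int_\Omega r|\chi|\,dx-(Y,\nabla\gamma)_H,\qquad Y:=\alpha'(\tilde\eta)\chi\tilde\sigma.
\]
The field $Y$ belongs to $L^2\cap W^{1,1}$. By \eqref{traces}, \eqref{energy} and \eqref{Z},
\[
|Y|_H\le C|\chi|_H,\qquad|\dv Y|_{L^1(\Omega)}\le CZ|\chi|_V.
\]
The function $\gamma-\Phi(\gamma)$ lies in $V_0$ and is bounded by $Ca$, by \eqref{Fa}. It is a limit in $V_0$ of uniformly bounded functions in $C_c^\infty(\Omega)$, so we may integrate by parts:
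\begin{align*}
|(Y,\nabla\gamma)_H|&\le|(Y,\nabla\Phi(\gamma))_H|+\int_\Omega|\gamma-\Phi(\gamma)||\dv Y|\,dx\\
&\le C|\chi|_H|\Phi'(\gamma)\nabla\gamma|_H+CaZ|\chi|_V.
\end{align*}
Now add \eqref{step1}, and use $(\Phi')^2\le\Phi'$, Young's inequality and \eqref{Fc}. For a.e.\ $t$,
\begin{equation}\label{step2}
\frac d{dt}\Bigl(E+\frac12|\chi|_H^2\Bigr)+\frac12|\nabla\chi|_H^2\le C\bigl(E+|\chi|_H^2\bigr)+Ca^2Z^2+C\int_\Omega r|\chi|\,dx.
\end{equation}

\emph{Step 3: the remainder.}
Let $l:=2+4/N$. The classical estimate \eqref{classical}, with \eqref{r} and \eqref{GN}, gives
\[
|r|_{L^1(Q)}\le Ce,\qquad|r|_{L^2(Q)}+|\chi|_{L^l(Q)}\le Ce^{1/2}.
\]
By H\"older's inequality and $N+2\le2N+1$,
\[
\int_Qr|\chi|\,dx\,dt\le|r|_{L^1(Q)}^{1-2/l}\,|r|_{L^2(Q)}^{2/l}\,|\chi|_{L^l(Q)}\le Ce^{1+\frac1{N+2}}\le CeR=Ca^2.
\]
Gronwall's lemma in \eqref{step2}, followed by \eqref{Fc}, now yields
\begin{equation}\label{near}
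|w-\tilde w|_{[C([0,T];H)]^2}+|\eta-\tilde\eta|_\sV\le C(\eps-\tilde\eps)^\beta\qquad\text{if }\tfrac{15}{16}\eps\le\tilde\eps<\eps.
\end{equation}

\emph{Step 4: general parameters.}
Suppose $0<\tilde\eps<\frac{15}{16}\eps$. Apply \eqref{near} to consecutive terms of the sequence $\max\{(\frac{15}{16})^k\eps,\tilde\eps\}$, $k\ge0$. Summing the geometric series bounds the left-hand side of \eqref{near} by $C\eps^\beta\le C16^\beta(\eps-\tilde\eps)^\beta$. Finally, \eqref{classical} allows us to let $\tilde\eps\downarrow0$. \qed

\section{Proof of Main Theorem \ref{T2}}

For a smooth function $S$, put $\sigma_S:=\nabla S/\sqrt{1+|\nabla S|^2}$. We construct a graph of height about $R^{-N}$ with bounded mean curvature. Its wall is almost vertical, except along a ramp of width $R$ which runs from the bottom to the top. On the ramp, $1-|\sigma_S|^2$ is of order $R^2$. This leaves room to add a flux of size $R^{N+1}$ to $\sigma_S$ without leaving the unit ball.

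\begin{keyLem}\label{ramp}
There are $c,C,R_0>0$, depending only on $\Omega$, such that for each $R\in(0,R_0]$ there exist $S\in C_c^\infty(\Omega)$ and $D\in C_c^\infty(\Omega;\R^N)$ with
\begin{gather}
|\dv\sigma_S|\le C,\qquad|\nabla S|\le CR^{-N},\label{Ra}\\
|\sigma_S+D|\le1,\qquad|\dv D|\le CR^{N+1},\qquad\int_\Omega D\cdot\nabla S\,dx\ge cR.\label{Rb}
\end{gather}
\end{keyLem}

\begin{proof}
For fixed $\lambda>0$, the substitution $S\mapsto\lambda S((\cdot-x_0)/\lambda)$, $D\mapsto D((\cdot-x_0)/\lambda)$ changes only the constants. So it suffices to construct $S$ and $D$ on $\R^N$, with supports in a ball independent of $R$. Write $n:=N-1$ and $x=[y,x_N]$ with $y\in\R^n$. In what follows, $R$ is small and all constants are independent of $R$.

\medskip
\emph{Step 1: a long curve.}
Choose a spanning tree of the grid $R\mathbb Z^n\cap[0,1]^n$. Run around it at unit speed, traversing each edge twice, and mollify the resulting periodic path at scale $R$. We obtain a smooth curve $\bm c:\R\to[0,1]^n$ with $|\bm c'|\le1$ and period $\ell\ge R^{1-n}$. In one period, it spends time at most $CR$ in any ball of radius $R$.

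Fix a smooth function $b\ge0$ supported in the unit ball of $\R^n$, with $\int b^2\,dy=1$. Set
\begin{gather*}
b_R(y,s):=b\Bigl(\frac{y-\bm c(s)}R\Bigr),\qquad\bar b(y):=\frac1\ell\int_0^\ell b_R(y,s)\,ds,\\
h_1(y,s):=R\int_0^s\bigl(b_R(y,\tau)-\bar b(y)\bigr)\,d\tau.
\end{gather*}
The function $h_1$ is $\ell$-periodic in $s$, and vanishes for $y\notin[-1,2]^n$. The bound on the time spent in a ball gives $0\le\bar b\le C_0R^n$ and
\begin{equation}\label{h1}
|\nabla_y^jh_1|\le CR^{2-j}\ \ (j=0,1,2),\qquad|\partial_sh_1|\le CR,\qquad|\nabla_y\partial_sh_1|+|\partial_s^2h_1|\le C.
\end{equation}

\emph{Step 2: the function $S$.}
Fix a smooth $\varsigma:\R\to[0,1]$ which vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $L:=((C_0+1)R^N)^{-1}$, and define
\begin{gather*}
h_0(s):=\frac sL+\int_0^s\varsigma(|\tau|-L)\,d\tau,\\
h(y,s):=h_0(s)+\bigl(1-\varsigma(|s|-L-1)\bigr)h_1(y,s).
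\end{gather*}
By \eqref{h1}, the first and second derivatives of $h$ are uniformly bounded. Moreover, $|h|\le5$ for $|s|\le L+3$, and $|h_0|\le3$ for $|s|\le L+1$. With $h_s:=\partial_sh$,
\begin{equation}\label{hs}
h_s\ge R^N+Rb_R\quad(|s|\le L+1),\qquad h_s\ge\tfrac12\quad(|s|\ge L+1).
\end{equation}

Fix $d\in C^\infty(\R^N)$ which is constant outside a ball, equals $x_N$ on $[-6,6]^N$, and has no critical value in $[-3,3]$. To obtain it, take $d_0\in C_c^\infty(\R^N)$ equal to $x_N$ on $[-1,1]^N$. By Sard's theorem, it has a regular value $z_0\in(-\frac12,\frac12)$. As the critical values form a closed set, $d(x):=\lambda(d_0([0,z_0]+x/\lambda)-z_0)$ has the required properties for large $\lambda$.

Define $S(x)$ as the unique zero of $s\mapsto F(x,s)$, where
\[
F(x,s):=\begin{cases}x_N-h(y,s),&x\in(-6,6)^N,\\ d(x)-h_0(s),&\text{otherwise}.\end{cases}
\]
Near the boundary of the cube, both formulas give $S=h_0^{-1}(d)$. Thus $S$ is smooth, and it is constant outside a fixed ball. This constant will be subtracted at the end.

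We have $\nabla S=\nabla_xF/|\partial_sF|$, so \eqref{hs} gives $|\nabla S|\le CR^{-N}$. On the graph of $S$, the full gradient $\nabla_{x,s}F$ is bounded away from zero. Indeed, $\partial_{x_N}F=1$ in the cube. Outside the cube, either $|d|\le3$ and $|\nabla d|\ge c$, or $|S|\ge L+1$ and $h_0'(S)\ge1$. The formula for the mean curvature of a level surface gives
\[
\dv\sigma_S(x)=\Bigl(\dv_{x,s}\frac{\nabla_{x,s}F}{|\nabla_{x,s}F|}\Bigr)(x,S(x)).
\]
The second derivatives of $F$ are bounded, so \eqref{Ra} follows.

\medskip
\emph{Step 3: the field $D$.}
We let a density travel along the curve. Near the two ends, we first spread it out and then cut it off. For a constant $m\in(0,1]$ to be chosen, set
\begin{gather*}
\rho(s):=R+(1-R)\varsigma(|s|-L-1),\qquad\vartheta(s):=1-\varsigma(|s|-L-2),\\
\mu(y,s):=\frac{mR^{N+1}}{\rho(s)^n}\,b\Bigl(\frac{y-\bm c(s)}{\rho(s)}\Bigr)^2,\qquad
\bm v(y,s):=\bm c'(s)+\frac{\rho'(s)}{\rho(s)}(y-\bm c(s)).
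\end{gather*}
Then $\partial_s\mu+\dv_y(\mu\bm v)=0$ and $\int\mu\,dy=mR^{N+1}$. Also $|\bm v|\le C$ on the support of $\mu$. In the cube, define
\[
D(y,h(y,s)):=\frac{\vartheta\mu}{h_s}\,\bigl[\bm v,\ h_s+\bm v\cdot\nabla_yh\bigr].
\]
This field has compact support in the cube, and we extend it by zero.

For smooth $\psi$, the change of variables $x_N=h(y,s)$ gives
\[
\int D\cdot\nabla\psi\,dx=\iint\vartheta\mu\,(\partial_s+\bm v\cdot\nabla_y)\bigl(\psi(y,h(y,s))\bigr)\,dy\,ds=-\iint\vartheta'\mu\,\psi(y,h)\,dy\,ds.
\]
Hence $\dv D=\vartheta'\mu/h_s$. Where $\vartheta'\ne0$, we have $\rho=1$ and $h_s\ge\frac12$. So $|\dv D|\le CR^{N+1}$. Since $S(y,h(y,s))=s$, we also have $D\cdot\nabla S=\vartheta\mu/h_s$, and
\[
\int D\cdot\nabla S\,dx=\iint\vartheta\mu\,dy\,ds\ge2LmR^{N+1}=\frac{2m}{C_0+1}R.
\]

It remains to bound $|\sigma_S+D|$ in the cube. There,
\[
q_S:=(1+|\nabla S|^2)^{-1/2}=\frac{h_s}{\sqrt{1+|\nabla_yh|^2+h_s^2}}\in[ch_s,h_s].
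\]
For $|s|\le L+1$ we have $\mu=mR^2b_R^2$, and elsewhere $\mu\le CmR^2$. By \eqref{hs}, $\mu\le Cmh_s^2$ in both cases. Thus $|D|\le Cmh_s$ and $\sigma_S\cdot D=q_S\,D\cdot\nabla S\le Cmh_s^2$. It follows that
\[
|\sigma_S+D|^2=1-q_S^2+2\sigma_S\cdot D+|D|^2\le1-(c^2-Cm)h_s^2.
\]
A sufficiently small $m$, independent of $R$, completes the proof.
\end{proof}

\paragraph{Proof of Main Theorem \ref{T2}.}
By (A3), $\alpha'(s)s\ge0$. Testing \eqref{eq1} with $\eta$ and applying Gronwall's lemma shows that $\eta\equiv0$, for every $\eps$ and $\ff_2$.

Given a small $\eps>0$, define $R$ by $\eps=m_1R^{2N+1}$, where $m_1>0$ is a constant fixed below. With $S$ and $D$ from Key-Lemma \ref{ramp}, put
\[
F_\eps:=-\alpha(0)\dv(\sigma_S+D),\qquad\hat\theta:=\eps S,\qquad a:=R^{N+1}.
\]
The functions $F_\eps$ are uniformly bounded, and $\nabla f_\eps(\nabla\hat\theta)=\sigma_S$. We claim that, for each nonempty open interval $I\subset(0,T)$, there is $c_I>0$, independent of $\eps$ and $\ff_2$, such that
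\begin{equation}\label{claim}
\ff_2=F_\eps\ \text{ on }I\times\Omega\quad\Longrightarrow\quad|\theta^\eps|_{L^2(I;H)}\ge c_I\,\eps^\beta.
\end{equation}

Write $\theta=\theta^\eps$, and test \eqref{eq2} with $\theta-\hat\theta$ at a time in $I$. We use the monotonicity of $\nabla f_\eps$ and the inequality $\nabla\theta\cdot\nabla(\theta-\hat\theta)\ge-\frac14|\nabla\hat\theta|^2$. This gives
\[
\alpha(0)(D,\nabla\hat\theta)_H-\frac{\nu^2}4|\nabla\hat\theta|_H^2\le-(\alpha_0\partial_t\theta,\theta-\hat\theta)_H-\alpha(0)(\dv D,\theta)_H.
\]
By \eqref{Ra} and \eqref{Rb}, the left-hand side is at least $(cm_1-Cm_1^2)a^2$. Fix $m_1$ so small that $c_1:=cm_1-Cm_1^2>0$.

Multiply by a function $0\le\phi\in C_c^1(I)$ with integral $1$, and integrate by parts in time. Since $|\hat\theta|_H+|\dv D|_H\le Ca$, we get
\begin{align*}
c_1a^2&\le\int_I\int_\Omega\partial_t(\phi\alpha_0)\Bigl(\frac{\theta^2}2-\theta\hat\theta\Bigr)dx\,dt-\alpha(0)\int_I\phi\,(\dv D,\theta)_H\,dt\\
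&\le C_I\bigl(|\theta|_{L^2(I;H)}^2+a|\theta|_{L^2(I;H)}\bigr).
\end{align*}
As $a=(\eps/m_1)^\beta$, this proves \eqref{claim}.

Now suppose that at each time $\ff_2(t)$ is either $0$ or one of the functions $F_\eps$. Then $\theta^0\equiv0$. Indeed, \eqref{eq2} holds for $\theta=0$ with $\sigma=0$ or $\sigma=\sigma_S+D$, and these fields take values in the closed unit ball $\partial f_0(0)$.

The choice $I=(0,T)$ proves (II-A). For (II-B), take disjoint open intervals $I_k\subset(0,T)$, $k\ge1$. Choose $\eps_k\downarrow0$ with $\omega(\eps_k)\le c_{I_k}/k$. Let $\ff_2:=F_{\eps_k}$ on $I_k\times\Omega$, and $\ff_2:=0$ elsewhere. By \eqref{claim}, the quotient in (II-B) is at least $k$ at $\eps=\eps_k$. \qed

\section{Proof of Main Theorem \ref{T3}}

Let $\Lambda>0$. If $|[u,v]|_M\le\Lambda$, then the forcing $[M_uu,M_vv]$ is bounded in $[\sH]^2$, and by \eqref{energy} so are the states. The control terms cancel in $\J_\eps-\J_{\tilde\eps}$. Hence Main Theorem \ref{T1} gives
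\begin{equation}\label{cost}
|\J_\eps(u,v)-\J_{\tilde\eps}(u,v)|\le C_\Lambda|\eps-\tilde\eps|^\beta\qquad\text{whenever }|[u,v]|_M\le\Lambda.
\end{equation}

Fix $\bar u\in K$. By \eqref{energy}, $\overline J:=\sup_{\eps\in[0,1]}\J_\eps(\bar u,0)$ is finite. A control with $|[u,v]|_M^2>2\overline J$ costs more than $[\bar u,0]$, for every $\eps$. So all the infima $\underline J_\eps$ may be taken over the same set
\[
\{[u,v]\in\Uad\mid|[u,v]|_M^2\le2\overline J\},
\]
and this set contains all optimal controls. Now (III-A) follows from \eqref{cost}. Furthermore,
\[
\J_0(u_\eps^*,v_\eps^*)\le\underline J_\eps+C\eps^\beta\le\underline J_0+2C\eps^\beta.
\]
After enlarging $C$, this is the first assertion of (III-B). The second follows by inserting $[u_\eps^*,v_\eps^*]$ in the growth condition. \qed

\section{Proof of Main Theorem \ref{T4}}

We use two facts from \cite{AKSY}, valid under the present assumptions for each fixed $\eps>0$.
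\begin{itemize}
\item Weak convergence of forcings in $[\sH]^2$ implies convergence of the states in $[C([0,T];H)]^2$; see \cite[Main Theorem 1 (I-B)]{AKSY}.
\item For $[u,v]\in L^\infty(Q)\times\sH$, the system \eqref{adj} has a unique variational solution $[p,z]$. The derivative of $\J_\eps$ at $[u,v]$ in a direction $[h,k]\in L^\infty(Q)\times\sH$ equals
\[
M_u(u+p,h)_\sH+M_v(v+z,k)_\sH.
\]
See \cite[Proposition 3 and Lemmas 4, 5]{AKSY}. Lemma 5 there is stated at an optimal control, but its proof is an integration by parts which does not use optimality.
\end{itemize}

Following Barbu's adapted penalization \cite{Barbu}, let $[u_\eps,v_\eps]$ minimize
\[
\J_\eps(u,v)+\tfrac12|[u-u^\circ,v-v^\circ]|_M^2\quad\text{over }\Uad.
\]
A component with weight zero has no effect, and we fix it at the corresponding component of $[u^\circ,v^\circ]$. A minimizer then exists by the first fact and the direct method. Comparison with $[u^\circ,v^\circ]$ bounds $|[u_\eps,v_\eps]|_M$ uniformly. By \eqref{cost} and the optimality of $[u^\circ,v^\circ]$,
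\begin{align*}
\tfrac12|[u_\eps-u^\circ,v_\eps-v^\circ]|_M^2&\le\J_\eps(u^\circ,v^\circ)-\J_\eps(u_\eps,v_\eps)\\
&\le\J_0(u^\circ,v^\circ)-\J_0(u_\eps,v_\eps)+C\eps^\beta\le C\eps^\beta.
\end{align*}

Since $K\subset L^\infty(Q)$ is convex, the second fact gives
\[
M_u(p_\eps+2u_\eps-u^\circ,h-u_\eps)_\sH\ge0\quad(h\in K),\qquad M_v(z_\eps+2v_\eps-v^\circ)=0.
\]
If $M_u>0$, the inequality says that $u_\eps=\mathrm{proj}_K(-p_\eps-(u_\eps-u^\circ))$. The projection is nonexpansive, so
\[
|u^\circ-\mathrm{proj}_K(-p_\eps)|_\sH\le2|u_\eps-u^\circ|_\sH.
\]
If $M_v>0$, then $v^\circ+z_\eps=2(v^\circ-v_\eps)$. Together with the preceding estimate, these relations prove the theorem. \qed

\begin{thebibliography}{99}\small

\bibitem{AKSY1} H. Antil, S. Kubota, K. Shirakawa, N. Yamazaki, Optimal control problems governed by 1-D Kobayashi--Warren--Carter type systems, \emph{Math. Control Relat. Fields} \textbf{11} (2021), 253--289.

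\bibitem{AKSY} H. Antil, S. Kubota, K. Shirakawa, N. Yamazaki, Temperature control of PDE constrained optimization problems governed by Kobayashi--Warren--Carter type models of grain boundary motions, arXiv:2106.13373 (2021).

\bibitem{AMS} H. Antil, D. Mizuno, K. Shirakawa, Optimal control of pseudo-parabolic KWC systems for grain boundary motion, arXiv:2506.09407 (2025).

\bibitem{Barbu} V. Barbu, \emph{Optimal Control of Variational Inequalities}, Pitman, 1984.

\bibitem{BDN} S. Bartels, L. Diening, R. H. Nochetto, Unconditional stability of semi-implicit discretizations of singular flows, \emph{SIAM J. Numer. Anal.} \textbf{56} (2018), 1896--1914.

\bibitem{Brezis} H. Brezis, Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations, in \emph{Contributions to Nonlinear Functional Analysis}, Academic Press, 1971, 101--156.

\bibitem{FOP} X. Feng, M. von Oehsen, A. Prohl, Rate of convergence of regularization procedures and finite element approximations for the total variation flow, \emph{Numer. Math.} \textbf{100} (2005), 441--456.

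\bibitem{FK} T. Fukao, T. Kashiwabara, $H^2$-regularity for stationary and non-stationary Bingham problems with perfect slip boundary condition, arXiv:2404.18333 (2024).

\bibitem{GT} D. Gilbarg, N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{GLT} R. Glowinski, J.-L. Lions, R. Tr\'emoli\`eres, \emph{Numerical Analysis of Variational Inequalities}, North-Holland, 1981.

\bibitem{Grisvard} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{HJBV} T. D. Hocking, A. Joulin, F. Bach, J.-P. Vert, Clusterpath: an algorithm for clustering using convex fusion penalties, in \emph{Proc. 28th International Conference on Machine Learning}, 2011.

\bibitem{KWC} R. Kobayashi, J. A. Warren, W. C. Carter, A continuum model of grain boundaries, \emph{Phys. D} \textbf{140} (2000), 141--150.

\bibitem{KNS} S. Kubota, R. Nakayashiki, K. Shirakawa, Optimal control problems for 1D parabolic state-systems of KWC types with dynamic boundary conditions, arXiv:2010.00777 (2020).

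\bibitem{MS} D. Mizuno, K. Shirakawa, Well-posedness of parabolic KWC-systems with variable-dependent mobilities, arXiv:2512.06723 (2025).

\bibitem{Talenti} G. Talenti, Elliptic equations and rearrangements, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) \textbf{3} (1976), 697--718.

\end{thebibliography}

\end{document}
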